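# The Exact Trade-off Between Storage and Accuracy for Convex Hull Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A region-oriented classifier describes each class by convex hulls (H-regions) or by boxes (J-regions) that cover the learning objects of this class and avoid all others. We determine the least error that it can reach with a given number of regions as the sample size $n$ tends to infinity. The setting is that of two overlapping classes in a fixed dimension $d\ge2$, with bounded, almost everywhere continuous densities satisfying a polynomial tail bound. For the best allocation rule that respects the descriptions, the answer is an explicit curve. The curve is the same for both kinds of region, but its unit is $n/((d-1)\log n)$ hulls in one case and $n/((d-1)\log\log n)$ boxes in the other. In particular, a convex hull classifier can approach the Bayes error if and only if the number of hulls allowed grows faster than $n/\log n$.

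## 1 Introduction

In the symbolic classifier of Ichino et al. (1996), a class is described by boxes that contain no object of another class. De Carvalho and D'Oliveira Júnior (2005) replaced the boxes by convex hulls in order to limit over-generalization. They observed lower error rates on simulated images, and left the comparison of speed and storage for future work. This work treats accuracy and storage together. We ask how small the error can be when the number of regions is prescribed, whatever learning algorithm is used.

Covering one class while avoiding the other is known as the class cover problem. Its worst-case algorithmic aspects have been studied for boxes (Bereg et al. (2012), Cardinal et al. (2021)) and for convex hulls (van den Broek et al. (2024)). For random data and balls centred at the objects, DeVinney and Wierman (2002) and Ceyhan et al. (2021) proved laws of large numbers for the size of a smallest cover. These results do not relate the size of a cover to its error.

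The closest results on that relation concern other models. Manoj and Srebro (2023) showed that, under independent label noise of rate $\rho$, the shortest program fitting the sample has limiting error $2\rho(1-\rho)$. Harel et al. (2024) obtained the same limit for minimal threshold networks. Both match an information bound with a pseudorandom function built into the classifier. A union of convex sets offers no such device, and we seek the whole curve, of which the smallest classifier is one endpoint.

Section 2 states the results. Section 3 proves the lower bound by a refinement of the counting argument of Blumer et al. (1987). Section 4 gives a matching learning step. It covers the objects in small random rounds, as in Rödl (1985), Frieze and Reed (1995) and Guo et al. (2020). Each round draws its randomness from digits of the data that earlier rounds have not read. Section 5 completes the proofs.

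## 2 Region-oriented classifiers

We write $|A|$ for the volume of a set and $\#A$ for its cardinality. For a cube $Q$, we put $|A|_Q=|A\cap Q|/|Q|$. Logarithms are natural, $C$ denotes constants independent of $n$, and "w.h.p." means with probability tending to 1.

### 2.1 Data

The learning set consists of $n$ independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $d\ge2$ is fixed. Let
$$P(X\in A,\ Y=y)=\mu_y(A)=\int_A f_y,\qquad f=f_0+f_1,\qquad \mu=\mu_0+\mu_1 .$$
The local Bayes error is $\rho=\min(f_0,f_1)/f$, with $\rho=0$ where $f=0$. We assume throughout:

- **(A1)** $f_0$ and $f_1$ are continuous almost everywhere, and $f(x)\le C(1+\|x\|)^{-d-\alpha}$ for some $\alpha>0$.
- **(A2)** The classes overlap, in the sense that $P(0<\rho(X)<1/2)>0$.

For instance, two distinct nondegenerate Gaussian classes satisfy these conditions.

### 2.2 Regions and allocation

*Definition 1.* The *H-region* of a set of objects is its convex hull. Its *J-region* is the smallest axis-parallel box containing it. Fix one of the two kinds. A *description* is a pair $\mathcal D=(\mathcal D_0,\mathcal D_1)$, where $\mathcal D_y$ is a family of regions spanned by objects of class $y$. The union $U_y$ of $\mathcal D_y$ must contain every object of class $y$ and no object of the other class.

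*Definition 2.* The *size* of a description is $s(\mathcal D)=(\#\mathcal D_0+\#\mathcal D_1)\,L/n$, where
$$L=\begin{cases}(d-1)\log n&\text{for H-regions,}\\ (d-1)\log\log n&\text{for J-regions.}\end{cases}$$

*Definition 3.* An allocation rule is *faithful* to $\mathcal D$ if, for $y=0,1$, it assigns almost every point of $U_y\setminus U_{1-y}$ to class $y$. Its *excess error* is its error probability, given the learning set, minus the Bayes error.

De Carvalho and D'Oliveira Júnior (2005) assign $x$ to the class of a region $K$ that minimizes $1-|K|/|K'|$, where $K'$ is the region spanned by $K$ and $x$. We call this the *volume rule*, and give the dissimilarity the value 1 when $|K|=0$. The volume rule is faithful however ties are broken.

The best faithful rule follows the Bayes rule wherever it is free to do so. Its excess error is
$$r(\mathcal D)=\int_{U_1\setminus U_0}(f_0-f_1)^+ +\int_{U_0\setminus U_1}(f_1-f_0)^+ .$$

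### 2.3 Results

Let $\ell(\rho,t)=-\rho\log t-(1-\rho)\log(1-t)$, with $0\log0=0$. Then $h=E\,\ell(\rho(X),\rho(X))$ is the conditional entropy of $Y$ given $X$. For $c\ge2h$, define
$$\Delta(c)=\inf\Big\{E\big[(1-2\rho(X))\,t(X)^2\big]\ :\ 2E\,\ell(\rho(X),t(X))\le c\Big\},\tag{1}$$
where $t$ ranges over the measurable functions from $\mathbb R^d$ to $[0,1]$.

**Theorem 1.** *Assume (A1) and (A2), and consider either kind of region.*

1. *If $c<2h$, then w.h.p. no description has size at most $c$.*
2. *If $c>2h$, then*
$$\min\{r(\mathcal D):s(\mathcal D)\le c\}\longrightarrow\Delta(c)\quad\text{in probability.}$$
*The function $\Delta$ is continuous and positive, and it decreases to 0 as $c\to\infty$.*
3. *For each $c$ there is a learning method, not depending on the distribution, with the following property. Whenever $c>2h$, it returns w.h.p. a description of size at most $c$ and a faithful rule whose excess error tends to $\Delta(c)$ in probability.*

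**Theorem 2.** *Assume (A1) and (A2), and let $(M_n)$ be a sequence of integers. There exist faithful classifiers that have at most $M_n$ regions w.h.p., and whose excess error tends to 0 in probability, if and only if $M_nL/n\to\infty$. In that case the volume rule can be used, with a learning method that does not depend on the distribution.*

Formula (1) can be read as follows. In the construction below, the description of the locally rarer class covers $x$ with probability $t(x)$. The other description misses $x$ with the same probability. Both events occur with probability $t(x)^2$, and a faithful rule is then forced into the wrong decision. The size of each class description is the logarithmic loss of $t$, viewed as a forecast of $\rho$.

*Example.* If $\rho$ is constant, then $\Delta(c)=(1-2\rho)t^2$, where $t\le\rho$ solves $2\ell(\rho,t)=c$. Thus $\Delta(c)\sim(1-2\rho)e^{-c/\rho}$ for large $c$. For $\rho=0.1$, the curve starts at $c\approx0.65$ with $\Delta=0.008$. At $c\approx0.94$ it is a hundred times lower.

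We prove the theorems through a penalized problem. For $\gamma\ge0$, put
$$\varphi(\rho)=\min_{0\le t\le1}\big[2\ell(\rho,t)+\gamma(1-2\rho)t^2\big],\qquad \Lambda(\gamma)=E\,\varphi(\rho(X)),\tag{2}$$
$$\Lambda_n(\gamma)=\min_{\mathcal D}\,\big[s(\mathcal D)+\gamma\, r(\mathcal D)\big].$$
Below, a *shape* means any convex set in the H case and any axis-parallel box in the J case.

## 3 A lower bound for all descriptions

This section applies to descriptions made of arbitrary shapes.

### 3.1 Counting shapes

For convex sets, the exponent in the first lemma is the one found by Balko et al. (2022) when counting convex islands of fixed cardinality in a random sample.

**Lemma 1.** *Let $I$ be a fixed cube. There is a list of at most $ne^{(1+o(1))L}$ parallelepipeds such that every shape $K\subset I$ lies in a member $P$ with $|P|\le C(|K|+1/n)$.*

*Proof.* By John (1948), every convex body contains an ellipsoid whose dilation by the factor $d$ about its centre contains the body. Hence
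$$K\subset\bigcap_{i=1}^d\{x:|\langle\theta_i,x\rangle-m_i|\le r_i\},$$
with orthonormal $\theta_i$, bounded $m_i$ and $r_i$, and $\prod r_i\le C|K|$. If $|K|=0$, take one $r_i$ equal to zero. Increase the $r_i$, keeping them bounded, until they are powers of 2 with $1/n\le\prod r_i\le C(|K|+1/n)$.

Round $m_i$ to a multiple of $r_i$. Round $\theta_i$ to a fixed net of the sphere whose mesh is a small constant times $r_i$. Then double $r_i$. The new slabs contain $K$ and their normals are almost orthonormal, so their intersection has volume at most $C\prod r_i$.

There are $O(r_i^{-d})$ choices for slab $i$ and $O(\log^dn)$ choices for $(r_i)$. This gives $O(n^d\log^dn)$ parallelepipeds.

For boxes, the normals are fixed and slab $i$ has $O(1/r_i)$ choices. Each value of $\prod r_i$ arises from $O(\log^{d-1}n)$ tuples. Summing a geometric series gives $O(n\log^{d-1}n)$ parallelepipeds. □

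A *bracket* is a pair of sets $V=(V^-,V^+)$ with $V^-\subset V^+$. Its *gap* is $|V^+\setminus V^-|$, and it *encloses* $A$ if $V^-\subset A\subset V^+$.

**Lemma 2.** *Let $G$ be a compact set on a neighbourhood of which $f_0$ and $f_1$ are bounded away from 0, and let $c,\zeta>0$. There is a nonrandom list of at most $e^{(c+o(1))n}$ brackets, each of gap at most $\zeta$, for which the following holds w.h.p. If $U$ is a union of at most $cn/L$ shapes and avoids all objects of one class, then some member of the list encloses $U\cap G$.*

*Proof.* Let $G'$ be a bounded neighbourhood of $G$ as in the statement, and let $I\supset G'$ be a cube. It suffices to consider shapes $K\subset I$ that meet $G$. A homothety of fixed small ratio, centred at a point of $K\cap G$, maps $K$ into $K\cap G'$. Therefore $|K\cap G'|\ge|K|/C$.

Take $P\supset K$ from Lemma 1 and divide it into $M^d$ equal cells, where $M$ is a large constant. Let $K^-$ be the union of the cells inside $K$, and $K^+$ the union of the cells meeting $K$. The boundary of a convex set meets $O(M^{d-1})$ cells, so $|K^+\setminus K^-|\le C|P|/M$. For large $M$ it follows that
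$$\mu_y(K^-)\ge c'|P|-C/n\qquad(y=0,1),$$
where $c'>0$ and $C$ do not depend on $M$. At most $N=3^{M^d}ne^{(1+o(1))L}$ triples $(P,K^-,K^+)$ arise in this way.

Call a triple *pure* if $K^-$ avoids one of the classes. This has probability at most $Ce^{-c'n|P|}$. The expected sum of $|P|$ over the pure triples with $|P|>3L/(c'n)$ is thus at most $CN(L/n)e^{-3L}=o(1)$. Consequently, w.h.p., every set of at most $cn/L$ pure triples satisfies
$$\sum|P|\le3c/c'+1.\tag{3}$$

For every set of at most $cn/L$ triples satisfying (3), put the bracket $(G\cap\bigcup K^-,\ G\cap\bigcup K^+)$ in the list. Its gap is at most $\zeta$ if $M$ is large enough. The list has at most $(eNL/(cn))^{cn/L}=e^{(c+o(1))n}$ members. □

### 3.2 Combining the two classes

The two class descriptions may be correlated, with a sign that changes from place to place. We count them separately where the correlation is negative and jointly where it is positive.

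**Proposition 1.** *For all $\gamma\ge0$ and $\eta>0$, w.h.p. $\Lambda_n(\gamma)\ge\Lambda(\gamma)-\eta$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a cubic grid. Call a cube $Q$ *regular* if both densities are bounded away from 0 near its closure and $\sup_Qf_y\le e^\varepsilon\inf_Qf_y$ for $y=0,1$. Take a finite family $\mathcal Q$ of regular cubes, and let $G$ be the closure of its union.

For a description $\mathcal D$ and a cube $Q\in\mathcal Q$, set
$$u_y=|U_y|_Q,\qquad a_y=|U_y\setminus U_{1-y}|_Q,\qquad b_y=\min\{a_y,\ u_y(1-u_{1-y})\}.$$
The difference $a_y-u_y(1-u_{1-y})=u_0u_1-|U_0\cap U_1|_Q$ does not depend on $y$. We can therefore split $\mathcal Q$ into a family $\mathcal A$ on which $b_y=u_y(1-u_{1-y})$ for both $y$, and a family $\mathcal B$ on which $b_y=a_y$ for both $y$. In every cube, the Cauchy–Schwarz inequality gives
$$\sqrt{b_0}+\sqrt{b_1}\le\sqrt{u_0(1-u_1)}+\sqrt{(1-u_0)u_1}\le1.\tag{4}$$

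We may suppose that $s(\mathcal D)\le\Lambda(\gamma)$. Round $\#\mathcal D_yL/n$ up to a positive multiple $c_y$ of $\varepsilon$. There are boundedly many choices of $(c_0,c_1,\mathcal A,\mathcal B)$, so it is enough to treat one of them. Let $\mathcal V_y$ be the list of Lemma 2 for $c_y$ and the gap $\varepsilon|Q|/3$.

Condition on the class and the grid cube of every object. The positions remain independent. Let $n_y(Q)$ be the number of objects of class $y$ in $Q$. For $V_0\in\mathcal V_0$ and $V_1\in\mathcal V_1$, consider the following events.

- $E_y(V_y)$: in the cubes of $\mathcal A$, the objects of class $y$ lie in $V_y^+$ and the others lie outside $V_y^-$.
- $E_*(V_0,V_1)$: in the cubes of $\mathcal B$, the objects of class $y$ lie in $V_y^+\setminus V_{1-y}^-$, for both $y$.

Let $\xi_y(V_y)$ and $\xi_*(V_0,V_1)$ be their indicators divided by their conditional probabilities, with the value 0 for null events. Put
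$$Z_y=\sum_{V_y}\xi_y(V_y),\qquad Z=\sum_{V_0,V_1}\xi_0(V_0)\,\xi_1(V_1)\,\xi_*(V_0,V_1).$$
Then $EZ_y\le\#\mathcal V_y$. Given also the positions in $\mathcal A$, the expectation of $Z$ is at most $Z_0Z_1$. Three applications of Markov's inequality give, w.h.p.,
$$Z\le n^3\,\#\mathcal V_0\,\#\mathcal V_1\le e^{(c_0+c_1+o(1))n}.\tag{5}$$

Now take any $\mathcal D$ with the chosen parameters, and brackets $V_y$ enclosing $U_y\cap G$. All three events occur. By regularity and the bound on the gaps, the product of their probabilities is at most
$$e^{2\varepsilon n}\prod_{Q\in\mathcal Q}\prod_y(b_y(Q)+\varepsilon)^{n_y(Q)}.$$
The reciprocal of that product of probabilities is a term of $Z$. Since $n_y(Q)/n\to\mu_y(Q)$ in probability, (5) shows that w.h.p., for all such $\mathcal D$,
$$s(\mathcal D)\ge-\sum_{Q\in\mathcal Q}\sum_y\mu_y(Q)\log(b_y(Q)+\varepsilon)-5\varepsilon.\tag{6}$$

Let $y$ be the class of smaller mass in $Q$, and let $\rho_Q=\mu_y(Q)/\mu(Q)$. As $a_y\ge b_y$, the cube contributes at least $\mu(Q)[(1-2\rho_Q)b_y-2\varepsilon]$ to $r(\mathcal D)$. Together with (4) and (6), this gives
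$$s(\mathcal D)+\gamma r(\mathcal D)\ge\sum_{Q\in\mathcal Q}\mu(Q)\varphi_\varepsilon(\rho_Q)-(5+2\gamma)\varepsilon,$$
where
$$\varphi_\varepsilon(\rho)=\min_{0\le t\le1}\big[-\rho\log(t^2+\varepsilon)-(1-\rho)\log((1-t)^2+\varepsilon)+\gamma(1-2\rho)t^2\big].$$

The function $\varphi_\varepsilon$ is bounded and continuous. Almost every point with $\rho>0$ lies in a regular cube once the grid is fine enough. The sum can therefore be made arbitrarily close to $\int_{\rho>0}\varphi_\varepsilon(\rho)f$. As $\varepsilon\downarrow0$, $\varphi_\varepsilon$ increases to $\varphi$, by compactness of $[0,1]$. Since $\varphi(0)=0$, monotone convergence finishes the proof. □

## 4 Learning step

We first work with uniform points in $I=[0,1)^d$. Put
$$q=\lceil(\log n)^{10}\rceil,\qquad R=\lceil(\log\log n)^2\rceil,\qquad\beta=C/q,$$
with $C$ large enough for the next lemma.

### 4.1 Candidate regions

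A *packing* is a family of disjoint parallelepipeds in $I$, called *blocks*. Each block is cut into parallel *slices*. A *piece* is a union of consecutive slices of one block. In the J case, all these sets are axis-parallel boxes.

**Lemma 3.** *For large $n$ there are successively finer grids $\mathcal G_0,\dots,\mathcal G_{2R}$ of $I$, an integer $T$ with $\log T\sim L$, and $T$ packings for each round $j=1,\dots,2R$, with the properties below. For a block $B$ of round $j$, let its margin $B^*$ be the union of the cells of $\mathcal G_j$ that meet $B$ without lying in a single slice of $B$.*

1. *Each packing has at most $\beta n$ blocks and covers a volume at least $1-\beta$. The total number of slices is polynomial in $n$.*
2. *Each slice, each margin, and each intersection of two blocks from different packings of one round has volume at most $\beta/n$.*
3. *For a block of round $j$, the set $B\cup B^*$ fills at most a fraction $\beta$ of any cell of $\mathcal G_{j-1}$.*

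*Proof. H case.* Put $\lambda_j=q^{-10(2R-j)}$ and $w_j=(q/n)\lambda_j^{1-d}$. Then $\lambda_j=n^{-o(1)}$, $w_j=n^{-1+o(1)}$ and $w_j\le q^{-10}w_{j-1}$. Let $\mathcal G_0=\{I\}$. For $j\ge1$, let $\mathcal G_j$ be the cubic grid whose side $g_j$ is the power of $q$ in $(q^{-5}w_j,q^{-4}w_j]$.

Write $x=(z,x_d)$. Each slope $v\in[0,1/q]^{d-1}$ whose coordinates are multiples of $q^2w_j/\lambda_j$ defines a packing. Its blocks are those sets
$$\{x:\ z\in D,\ \ kw_j\le x_d-\langle v,z\rangle<(k+1)w_j\}$$
that lie in $I$, where $k$ is an integer and $D$ is a grid cube of side $\lambda_j$. Every round has $n^{d-1-o(1)}$ slopes, and we keep the same number $T$ in each. A block has volume $q/n$. Cut it into $q^2$ equal slices according to the value of $x_d-\langle v,z\rangle$.

Only points within $O(1/q)$ of the top or bottom of $I$ are uncovered, which gives property 1. A margin has volume $O(q^2g_j/w_j+g_j/\lambda_j)\,q/n=O(1/(qn))$. If two blocks have different slopes, then one coordinate of $z$, given the others, is confined in their intersection to an interval of length $2\lambda_j/q^2$. This proves property 2. Finally, $B\cup B^*$ has vertical thickness at most $2w_j$, which is at most $2q^{-5}$ times the side of $\mathcal G_{j-1}$. This proves property 3.

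*J case.* Define $N$ by $q^{N+1}\le n<q^{N+2}$, and put $k=\lfloor N/(2dR)\rfloor$. The cells of $\mathcal G_j$ have side $q^{-jk}$ in the first coordinate and $q^{-N}$ in the others.

The packings of round $j$ are the grids with sides $q^{-m_1},\dots,q^{-m_d}$, where $\sum m_i=N$, the numbers $m_1,\dots,m_{d-1}$ are multiples of 3, and
$$(j-1)k<m_1\le jk-3,\qquad 0\le m_i\le N/d\quad(2\le i\le d-1).$$
There are $(\log n)^{d-1-o(1)}$ of them, and again we keep $T$. Cut each block into $q^3$ equal slices along the first coordinate.

Blocks have volume between $q/n$ and $q^2/n$, and the margins are empty. Two blocks from different packings share at most a fraction $q^{-3}$ of their volume. A block fills at most a fraction $1/q$ of a cell of $\mathcal G_{j-1}$. □

### 4.2 One round

Take $n_+\le n$ *positive* and $n_-\le n$ *negative* points $X_i$, independent and uniform in $I$. Let $\mathcal F_j$ be generated by the cells of $\mathcal G_j$ that contain the points and by the random draws of rounds up to $j$. It may also include side information independent of the points and of the later draws. Given $\mathcal F_j$, the points are independent and uniform in their cells.

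Round $j$ receives an $\mathcal F_{j-1}$-measurable set $S$ of positive points. It has nonrandom parameters $1<a\le L^3$ and $0<\delta\le1/a$. The *active* points are those of $S$, for which we set $a_i=a$, and the negative points, for which we set $a_i=0$. Put
$$\pi_i(A)=P(X_i\in A\mid\mathcal F_{j-1}),\qquad\psi(a)=a\log a-a+1,$$
and define the *cost* of a set $A$ as
$$\kappa(A)=\sum_{i\text{ active}}\psi(a_i)\,\pi_i(A).$$
Note that $\psi(0)=1$. The round proceeds as follows.

1. Check that every set $A$ of this round listed in Lemma 3(2) satisfies
$$\sum_i\pi_i(A)\le\beta\log^2n.\tag{7}$$
If this fails, select nothing and stop.
2. Scan each block slice by slice, cutting it into maximal pieces of cost at most $L'=\log T-L^{2/3}$.
3. For each resulting piece $K$, compute
$$W_K=\prod_{i\text{ active}}\frac{1+(a_i-1)\mathbf 1[X_i\in K]}{1+(a_i-1)\pi_i(K)}.$$
Call $K$ *admissible* if $W_K\le T$ and no active point lies in the margin of its block.
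4. Select each admissible piece independently with probability $\delta W_K/T$.

A selected piece has $W_K>0$, so it contains no negative point. Let $U$ be the union of the selected pieces, and let $S'$ be the set of points of $S$ outside $U$. The condition on margins makes the selection and $S'$ measurable with respect to $\mathcal F_j$. The finer digits thus remain unread.

**Lemma 4.** *The following bounds hold, with all $o(1)$ terms uniform in the parameters.*

1. *The expected number of selected pieces is at most $(1+o(1))\,\delta\,(n_-+\psi(a)E\#S)/L+\beta n$. The expected sum of their volumes is at most $\delta$.*
2. *$E\#S'\le\big(1-(1-o(1))a\delta+a^2\delta^2\big)E\#S+3\beta n$.*
3. *For every $\mathcal F_{j-1}$-measurable set $A\subset I$,*
$$(1-\delta)E|A|\le E|A\setminus U|\le\big(1-(1-o(1))\delta+\delta^2\big)E|A|+3\beta.$$

*Proof.* For a set $A$ in step 1, the variables $\pi_i(A)/\beta$ are independent, lie in $[0,1]$, and have mean at most $1/n$. Their sum has a bounded exponential moment. Hence (7) fails for some $A$ with probability at most $n^{O(1)}e^{-\log^2n}\le\beta$. We now condition on $\mathcal F_{j-1}$ and assume (7). Note that $a^2\beta\log^2n=o(1)$.

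*Number of pieces.* Each slice has cost $o(1)$. Thus every piece, except the last one in its block, has cost at least $L'-1$. A packing is therefore cut into at most $(n_-+\psi(a)\#S)/(L'-1)+\beta n$ pieces. Since $EW_K=1$, each piece is selected with probability at most $\delta/T$. This proves part 1 and the left inequality of part 3.

*One piece.* Let $P_K$ be the probability with density $W_K$. Then $K$ is selected with probability $(\delta/T)P_K(K\text{ admissible})$. Under $P_K$ the points are still independent, and the density of each is multiplied by at most $2a$. By (7), the margin contains an active point with probability $o(1)$.

Write $z_i=(a_i-1)\pi_i(K)$ and $\sigma=\sum_{i\in S}\pi_i(K)$. Let $N_K$ be the number of points of $S$ in $K$. We use the elementary bounds
$$(a-1)^2\le2a\psi(a),\qquad a\log^2a\le C(1+\log a)\psi(a)\qquad(a\ge1).$$
The first gives $\sum z_i^2\le2a\beta\kappa(K)=o(1)$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, we have under $P_K$
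$$\log W_K\le\kappa(K)+(N_K-a\sigma)\log a+o(1).$$
The mean and the variance of $N_K$ under $P_K$ are at most $a\sigma$. By the second bound, $N_K\log a$ has variance $O(L\log L)$. As $\kappa(K)\le\log T-L^{2/3}$, Chebyshev's inequality gives $P_K(W_K>T)=o(1)$. Hence
$$P(K\text{ selected})=(1-o(1))\,\delta/T.\tag{8}$$

Now fix $v\in S$ and condition also on $X_v=x$, where $x\in K$ is outside the margin. The factor of $W_K$ belonging to $v$ is $(1-o(1))a$. The conditioning adds at most 1 to $N_K$, and $\log a=o(L^{2/3})$. The same argument therefore gives
$$P(K\text{ selected}\mid X_v=x)=(1-o(1))\,a\delta/T.\tag{9}$$

*Two pieces.* Let $K$ and $K'$ come from different packings, and define $z_i'$ from $K'$. As $z_iz_i'\ge0$, the factor of $E(W_KW_{K'})$ belonging to $i$ is
$$\frac{1+z_i+z_i'+(a_i-1)^2\pi_i(K\cap K')}{(1+z_i)(1+z_i')}\le1+4a^2\pi_i(K\cap K').$$
By (7), both pieces are selected with probability at most $(1+o(1))(\delta/T)^2$. Given $X_v=x\in K\cap K'$, the bound is $(1+o(1))(a\delta/T)^2$.

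*Coverage.* Let $\chi(x)$ be the fraction of the packings in which $x\in B\setminus B^*$ for some block $B$. This function is nonrandom, and $\int_I(1-\chi)\le2\beta$. Apply the second Bonferroni inequality to the corresponding $\chi(x)T$ pieces through $x$. By (9),
$$P(X_v\in U\mid X_v=x)\ge(1-o(1))a\delta-a^2\delta^2-(1-\chi(x)).$$
Sum over $v\in S$ and remove the conditioning. The terms $1-\chi(X_v)$ contribute at most $2\beta n$, and a failure of (7) contributes at most $\beta n$. This proves part 2. Using (8) in place of (9), and integrating over $x\in A$, proves the right inequality of part 3. □

### 4.3 Description of one class

**Lemma 5.** *Fix $u\in(0,1)$, $\varepsilon>0$ and $j_0\in\{0,R\}$. For large $n$ and all $n_+,n_-\le n$, rounds $j_0+1,\dots,j_0+R$ suffice to cover the positive points by pieces and singletons that avoid the negative points, with the following properties.*

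1. *The expected number of sets is at most*
$$\frac1L\Big(n_+\log\frac1u+n_-\log\frac1{1-u}+\varepsilon n\Big).$$
2. *The expected sum of their volumes is at most $2\log\frac1{1-u}$.*
3. *The union $U$ of the pieces is $\mathcal F_{j_0+R}$-measurable. For every $\mathcal F_{j_0}$-measurable set $A\subset I$, the quantity $E|A\setminus U|$ is within $\varepsilon$ of $(1-u)E|A|$.*

*Proof.* Fix a small $\theta\le1/10$, and put $\theta'=\theta(1+3\theta)$ and $\tau_k=(1-\theta)^k$. Let $m$ be the first index with $\tau_m\le L^{-2}$. Then $m=O(\log L)\le R$. Define
$$\nu(\tau)=1-u+u\tau,\qquad a(\tau)=\frac{\nu(\tau)}{u\tau}.$$
For $k=0,\dots,m-1$, run round $j_0+k+1$ on the set $S_k$ of positive points not yet covered, with parameters $a(\tau_k)$ and $\delta_k=\theta'/a(\tau_k)$. These are allowed, since $1<a(\tau_k)\le L^2/u$. Cover $S_m$ by singletons.

We have $\theta'-\theta'^2>\theta$. Lemma 4(2) therefore gives $E\#S_k\le\tau_kn_++3\beta nk$ for large $n$. In particular, the expected number of singletons is $o(n/L)$. By Lemma 4(1), the expected number of pieces is at most
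$$\frac{1+3\theta+o(1)}L\left(n_-\sum_k\frac\theta{a(\tau_k)}+n_+\sum_k\theta\tau_k\frac{\psi(a(\tau_k))}{a(\tau_k)}\right)+o(n/L).$$

For the first sum, $\theta/a(\tau_k)=1-\nu(\tau_{k+1})/\nu(\tau_k)$. Hence
$$(1-\theta)\log\frac1{\nu(\tau_m)}\le\sum_k\frac\theta{a(\tau_k)}\le\log\frac1{1-u}.\tag{10}$$
For the second sum, $\theta\tau_k=\tau_k-\tau_{k+1}$. The function $\psi(a(\tau))/a(\tau)$ is decreasing, and it is the derivative of $\tau\log a(\tau)$. The sum is thus at most its integral over $(0,1)$, which is $\log(1/u)$. Part 1 follows for small $\theta$.

Part 2 follows from (10) and Lemma 4(1). Finally, $\delta_k\le2\theta$, and (10) gives $\sum\delta_k=\log\frac1{1-u}+O(\theta)+o(1)$. Iterating Lemma 4(3) gives $E|A\setminus U|=(1-u)E|A|+O(\theta)+o(1)$, which proves part 3. □

### 4.4 Two classes with general densities

Let $r^*(\mathcal D)$ be the largest excess error of a rule faithful to $\mathcal D$.

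**Proposition 2.** *For every $\gamma\ge0$, $\limsup E\Lambda_n(\gamma)\le\Lambda(\gamma)$. Moreover, for every $\eta>0$ there are random descriptions with $\limsup E\,s(\mathcal D)<\infty$ and $\limsup E\,r^*(\mathcal D)\le\eta$.*

*Proof.* Take a fine grid of half-open cubes. On a cube $Q$, let $\bar f_y=\sup_Qf_y$, $w_y=|Q|\bar f_y$, $w=w_0+w_1$ and $\rho_Q=\min(w_0,w_1)/w$. Cubes with $w=0$ are ignored. By (A1), $\bar f_y\to f_y$ almost everywhere and in $L^1$ as the mesh tends to 0. We may therefore compute errors with $\bar f_y$, at an arbitrarily small cost that is uniform over all rules.

*Reduction to uniform points.* For a fine grid, $w\le1$. Treat each cube $Q$ separately. Replace each observation outside $Q$, with a suitable probability, by an artificial labelled point of $Q$, so that real and artificial points of class $y$ together have density $\bar f_y$ in $Q$. Mark each real point $x\in Q$ of class $y$ with probability $\inf_Qf_y/f_y(x)$.

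The marked points and the unmarked points of each class then have constant densities. Given classes and marks, all points in $Q$ are thus independent and uniform. We cover them by sets lying inside $Q$. At the end, we replace each set by the region spanned by its real points and discard empty sets. This yields a description of the original sample.

*Negligible cubes.* Choose finitely many *main* cubes, on each of which the class with the larger $w_y$ has a density bounded away from 0. By (A1), the grid and the main cubes can be chosen so that the other cubes have arbitrarily small total weight $\sum w$. Their contribution to the error is then small.

Suppose such a cube holds $N_Q$ points. If $N_Q\ge\sqrt n$, apply Lemma 5 to each class, with $u=1/2$, $\varepsilon=1$ and $N_Q$ in place of $n$. This uses at most $CN_Q/L$ sets on average, where $C$ does not depend on the grid, and $EN_Q=nw$.

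If $N_Q<\sqrt n$, use singletons. Their expected total number is at most
$$\sum_Q\min(nw,\sqrt n)\le n^{1-\alpha'/2}\sum_Qw^{1-\alpha'}=o(n/L),$$
because the last series converges for small $\alpha'>0$ by (A1). The contribution of these cubes to the size is therefore small too.

*Main cubes.* Rescale $Q$ to $I$, suppose that $w_1\le w_0$, and fix $t\in(0,1)$. Reserve $\lfloor\omega n\rfloor$ marked points of class 0, chosen by their indices, where $\omega>0$ is a small constant. They exist except with exponentially small probability, in which case we use singletons. Apply Lemma 5 three times, with independent draws:

1. Cover class 1 and avoid class 0, with $u=t$ and $j_0=0$.
2. Cover the unreserved points of class 0 and avoid class 1, with $u=1-t$ and $j_0=R$.
3. Cover the reserved points and avoid class 1, with $u=\omega$ and $j_0=0$.

The expected contribution to the size is at most
$$2w\,\ell(\rho_Q,t)+\omega\log\frac1\omega+\log\frac1{1-\omega}+3\varepsilon+o(1).\tag{11}$$

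Let $U'$ and $U''$ be the unions of the pieces in the first and second runs. The first run reads only the grid $\mathcal G_R$. So $U'$ may serve as the set $A$ of Lemma 5(3) in the second run, with the reserved points as side information. We obtain
$$E|U'|\le t+\varepsilon,\qquad E|I\setminus U''|\le t+\varepsilon,\qquad E|U'\setminus U''|\le t^2+2\varepsilon.\tag{12}$$

It remains to pass from pieces to spanned regions. For class 1 this only shrinks $U'$. For class 0, the pieces of the second run are independent of the reserved points. Those of volume less than $\sqrt L/n$ have expected total volume $O(L^{-1/2})$. Each larger piece contains a binomial number of uniform reserved points, whose mean tends to infinity.

The region spanned by these points fills an expected fraction $1-o(1)$ of the piece. Indeed, after mapping the piece affinely to the unit cube, every fixed neighbourhood of a corner is occupied w.h.p. By Lemma 5(2), the expected loss of volume is $o(1)$. Thus (12) holds, up to $o(1)$, for the final sets $U_1$ and $U_0$.

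*Summation.* Choose $t$ in each main cube so that it nearly attains $\varphi(\rho_Q)$, and then take $\omega$ and $\varepsilon$ small. By (11) and (12), $\limsup E[s+\gamma r]$ exceeds $\sum_Qw\,\varphi(\rho_Q)$ by an arbitrarily small amount. The function $\varphi$ is bounded, and it is upper semicontinuous as an infimum of affine functions. By (A1) and Fatou's lemma, the upper limit of this sum as the mesh tends to 0 is at most $\Lambda(\gamma)$.

For the second assertion, use the same small $t$ in all main cubes. The expected size is bounded, by (11). By (12), every faithful rule chooses the class with the larger $w_y$ outside a set of expected relative volume at most $2t+2\varepsilon+o(1)$. □

## 5 Proofs of the theorems

*Proof of Theorem 1.* Propositions 1 and 2, together with $\Lambda_n\ge0$, show that $\Lambda_n(\gamma)\to\Lambda(\gamma)$ in probability. Since $\Lambda(0)=2h$, part 1 follows.

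By strict convexity, the minimum in (2) is attained at a unique point $t_\gamma$. It lies in $[0,\rho]$ and satisfies
$$\rho-t_\gamma=\gamma(1-2\rho)\,t_\gamma^2(1-t_\gamma).$$
Put $s_\gamma=2E\ell(\rho,t_\gamma)$ and $r_\gamma=E[(1-2\rho)t_\gamma^2]$. Both are continuous in $\gamma$, by dominated convergence. Where $0<\rho<1/2$, the value $t_\gamma$ is positive and decreases strictly to 0 as $\gamma\to\infty$. By (A2), $s_\gamma$ increases strictly from $2h$ to infinity, while $r_\gamma$ is positive and decreases to 0. The pointwise optimality of $t_\gamma$ gives $\Delta(s_\gamma)=r_\gamma$. This proves the stated properties of $\Delta$.

Optimality also gives $\Lambda(\gamma')\le s_\gamma+\gamma'r_\gamma$, with equality at $\gamma'=\gamma$. Each difference quotient of $\Lambda$ therefore lies between the values of $r_\gamma$ at its endpoints. Hence $\Lambda'(\gamma)=r_\gamma$.

Let $\mathcal D^\gamma$ attain $\Lambda_n(\gamma)$, where $\gamma>0$. For $0<\eta<\gamma$ we have
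$$\Lambda_n(\gamma\pm\eta)\le\Lambda_n(\gamma)\pm\eta\,r(\mathcal D^\gamma).$$
Letting $n\to\infty$ and then $\eta\to0$ shows that $r(\mathcal D^\gamma)\to r_\gamma$ in probability. It follows that $s(\mathcal D^\gamma)\to s_\gamma$.

Now write $c=s_\gamma$. Every description of size at most $c$ has $r(\mathcal D)\ge(\Lambda_n(\gamma)-c)/\gamma$, and this bound tends to $r_\gamma$. Conversely, for $0<\gamma'<\gamma$, the description $\mathcal D^{\gamma'}$ has size below $c$ w.h.p., and $r(\mathcal D^{\gamma'})\to r_{\gamma'}$. Letting $\gamma'\uparrow\gamma$ proves part 2.

For part 3, estimate $f_y$ by the histogram $\hat f_y$ on the cubes of side $1/k$ in $[-k,k]^d$, with $k=\lceil\log n\rceil$. Its bias tends to 0 in $L^1$, and its expected sampling error in $L^1$ is $O(k^d/\sqrt n)$. The error probability of any rule, computed with $\hat f_y$, differs from the true one by at most $\sum_y\|\hat f_y-f_y\|_1$.

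Among the descriptions of size at most $c$ and their faithful rules, choose a pair with the least estimated error. By part 2, its excess error tends to $\Delta(c)$. Besides the regions, the rule need only store the majority class of $O(\log^{2d}n)$ cubes. □

*Proof of Theorem 2.* Suppose that $M_nL/n\le c$ along a subsequence, where we may take $c>2h$. Along it, Theorem 1 shows that w.h.p. every faithful classifier with at most $M_n$ regions has excess error at least $\Delta(c)/2>0$.

Suppose next that $M_nL/n\to\infty$. By Markov's inequality, the descriptions in the second assertion of Proposition 2 have at most $M_n$ regions w.h.p. Hence the minimum of $r^*$ over descriptions with at most $M_n$ regions tends to 0 in probability. Choose such a description that minimizes the histogram estimate of $r^*$. Its true value of $r^*$ also tends to 0. This bounds the excess error of every faithful rule, including the volume rule. □

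## 6 Conclusion

For two classes satisfying (A1) and (A2), Theorem 1 settles the asymptotic comparison between H-regions and J-regions. The two kinds reach the same accuracies, but at each point of the curve the J-region approach needs $(1+o(1))\log n/\log\log n$ times as many regions.

This advantage does not come from storing hulls with many vertices. The lower bound allows arbitrary convex sets, while the construction may keep its pieces instead of replacing them by hulls. Parts 1 and 2 of Theorem 1 therefore also hold, with $L=(d-1)\log n$, for descriptions by possibly degenerate parallelepipeds. Each of these is specified by $d(d+1)$ numbers.

Three limits of the results should be noted. They are asymptotic and give no estimate for moderate sample sizes. The distribution-free methods use an exhaustive search, and we do not claim that the greedy learning step of De Carvalho and D'Oliveira Júnior (2005) attains the curve. Finally, for the volume rule we obtain the exact threshold for consistency, but at a fixed size $c$ we show only that $\Delta(c)$ is a lower bound on its excess error.
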